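\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[margin=30mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\renewcommand{\th}{\theta}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Limit Theorems and Optimal Rates for Stochastic Gradient Langevin Dynamics with Long-Memory Data}
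\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the fluctuations of ergodic averages of stochastic gradient Langevin dynamics (SGLD) when the data are driven by a linear process with autocovariances of order $n^{-D}$, $0<D<1$. For a fixed stepsize and a measurable, dissipative updating function, the limit is decided by the response of the stationary mean to a constant shift of that process. If the response vanishes to order $q$, the functional central limit theorem holds exactly when $qD>1$, and we identify the limit in the other cases. For smooth updating functions our expansion is uniform in the stepsize $\la$. It splits the error in estimating the Gibbs mean into asymptotically independent Gaussian terms of orders $(n\la)^{-1/2}$ and $n^{-D/2}$, and a bias $O(\la^D)$. Hence SGLD attains the minimax rate $n^{-D/2}$ when the Hurst index $1-D/2$ is at least $3/4$. Below $3/4$, its best rate in the worst case is $n^{-D/(1+2D)}$.
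\end{abstract}

\section{Introduction}

The subject of this paper is the stochastic gradient Langevin dynamics (SGLD) of Welling and Teh \cite{wt},
\begin{equation}\label{eq:sgld}
\th_{n+1}=\th_n-\la H(\th_n,Y_n)+\sqrt{2\la}\,\xi_{n+1}.
\end{equation}
The stepsize $\la>0$ is constant along the run, $\th_0\in\R^d$ is deterministic, and $H:\R^d\times\R^p\to\R^d$ is measurable. The $\xi_n$ are independent standard Gaussian vectors, independent of the stationary data stream $(Y_n)_{n\in\Z}$. When $\E H(\th,Y_0)=\nabla U(\th)$, the scheme is meant to sample the Gibbs law $\pi\propto e^{-U}$, and $\pi(\phi)=\int\phi\,d\pi$ is estimated by
$$
\bar\phi_n=\frac1n\sum_{i=1}^n\phi(\th_i).
$$
We ask for the size and the limit law of the error of this estimator.

For independent data the mean square error is $O((n\la)^{-1}+\la^2)$, which leads to the rate $n^{-1/3}$, see \cite{ttv,vzt}. Lovas and R\'asonyi \cite{lr}, motivated by financial time series, proved a strong law for all bounded ergodic streams. They also proved a functional central limit theorem, for fixed $\la$ and with centering $\E\bar\phi_n$, under a summability condition on the $\alpha$-mixing coefficients of $Y$. That condition forces summable autocovariances. It therefore excludes long memory, which is a well documented feature of volatility \cite{dge}. The memory may be invisible in the gradients and still affect the algorithm.

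\begin{example}\label{ex:iid}
Take three independent sequences: a real Gaussian FARIMA process $X$ with long memory, i.i.d.\ symmetric signs $\zeta_n$, and i.i.d.\ variables $\omega_n$ uniform on $[-1,1]$. Fix a measurable $\ell:\R\to[-1,1]$. Put $\tau_n=1$ if $\omega_n<\ell(X_n)$ and $\tau_n=-1$ otherwise, and let $Y_n=(\zeta_n,\zeta_{n-1}\tau_n)$. Let $\psi$ be smooth and nondecreasing, with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$. For $\th=(u,v)\in\R^2$ set
$$
H(\th,y)=\th-\big(\psi(-u)y_1,\ \psi(u)y_2\big).
$$
Each coordinate of $Y$ is an i.i.d.\ sequence, and for given $\th$ at most one of them enters $H$. So \emph{for every $\th$ the gradients $H(\th,Y_n)$ are i.i.d.} Their mean is $\th$, and $\pi$ is standard Gaussian. Nevertheless, with $\ell=\mathrm{sign}$ the central limit theorem fails for $\phi(\th)=v$ and every $\la\le1/2$. Other choices of $\ell$ and $X$ give Hermite limits of every order, see Remark \ref{rem:ex}.
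\end{example}

We develop the limit theory of \eqref{eq:sgld} for data that are nonlinear functions of a multivariate long-memory linear process and of an independent mixing sequence. No convexity is assumed. For fixed $\la$, and under the assumptions of \cite{lr} on $H$, we expand $n\bar\phi_n$ down to the scale $\sqrt n$. The coefficients are the derivatives of a single \emph{response function}. This gives a necessary and sufficient condition for the invariance principle, and the limit process when it fails. For smooth $H$ we make the expansion uniform in $\la$ and center it at the true target $\pi(\phi)$. The rate $n^{-1/3}$ is then replaced by $n^{-\min\{D/2,\,D/(1+2D)\}}$, where $D$ is the memory exponent. For $D\le1/2$ no estimator has a better minimax rate.

Earlier work on SGLD with dependent data includes the $O(\sqrt\la)$ Wasserstein bound of \cite{cmrsz} under conditional $L$-mixing, and the extension of the mixing method of \cite{lr} in \cite{lovas}. For stochastic approximation with additive long-memory noise, \cite{ab} proves convergence and \cite{cyob} gives mean square bounds for strongly monotone fields. The closest distributional result that we know is \cite{lzw}, which finds a Gaussian small-step limit for the last iterate of stochastic gradient descent for expectiles with long-memory linear data. These papers do not give limit laws for averages of a nonconvex scheme under long memory.

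For instantaneous functions of a long-memory process the theory is classical \cite{dm,taqqu,surgailis}. Our rank is the analogue of the power rank of Ho and Hsing \cite{hh}, see also \cite{bt18}. Our proof uses their martingale expansion, in the form given by Wu \cite{wu}. Functions of a fixed finite window are treated in \cite{ch}. The iterates of SGLD depend on the whole past, with an effective window of length $1/\la$, so we need a version with explicit dependence on the window. Conditional limit theorems for chains in random environments are known under Doeblin conditions \cite{kifer,hafouta}. Ours, which is a preliminary step, adapts the mixing argument of \cite{lr}.

The results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proof}. The appendix treats the multilinear forms that appear in the expansion.

\section{The main results}\label{sec:main}

Throughout, $\phi:\R^d\to\R$ is measurable, grows at most polynomially and is not Lebesgue-a.e.\ constant. We write $|\cdot|$ for the Euclidean norm of vectors and tensors, $\|\cdot\|_2$ for the norm of $L^2(\P)$, and $B$ for a standard Brownian motion. For processes, $\Rightarrow$ means weak convergence in the Skorokhod space on $[0,1]$. The first two assumptions are always in force.

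\begin{assumption}\label{as:H}
There are $\Delta,b,K,M>0$ such that, for $\th\in\R^d$ and $|y|\le M$,
$$
H(\th,y)\cdot\th\ge\Delta|\th|^2-b,\qquad |H(\th,y)|\le K(|\th|+|y|+1).
$$
The stepsize satisfies $0<\la\le\la_0:=\Delta/K^2$.
\end{assumption}

For a sequence $\eta$, let $\alpha^\eta(n)$ be the supremum of $|\P(E\cap E')-\P(E)\P(E')|$ over all $j$, $E\in\sigma(\eta_i,\,i\le j)$ and $E'\in\sigma(\eta_i,\,i\ge j+n)$.

\begin{assumption}\label{as:Y}
$Y_n=G(X_n,\eta_n)$, where $G$ is measurable and $|G|\le M$. The sequence $X$ is $\R^k$-valued, stationary and ergodic. The sequence $\eta$ is stationary with values in a Polish space, and $\sum_n\alpha^\eta(n)^{1-\epsilon}<\infty$ for some $\epsilon\in(0,1)$. The sequences $X,\eta,\xi$ are independent.
\end{assumption}

\begin{theorem}\label{thm:cond}
There is a constant $\sigma_0>0$ such that, conditionally on almost every trajectory of $X$,
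$$
n^{-1/2}\sum_{i=1}^{\lfloor nt\rfloor}\big(\phi(\th_i)-\E[\phi(\th_i)\mid X]\big)\Rightarrow\sigma_0B_t .
$$
\end{theorem}

With $X$ constant, this is the invariance principle of \cite{lr}, with the addition that the variance cannot vanish. With $\eta$ constant, it is a quenched invariance principle for every bounded ergodic stream. Our main task is to describe the conditional means.

\begin{assumption}\label{as:X}
Let $0<D<1$ and $\beta=(1+D)/2$. We have $X_n=\sum_{l\ge0}A_l\eps_{n-l}$, where the $\eps_n\in\R^k$ are i.i.d.\ and centered, with identity covariance, a finite fourth moment, and a smooth density whose derivatives are all integrable. The $k\times k$ matrices $A_l$ satisfy
$$
l^\beta A_l\to A\ \text{ with $A$ invertible},\qquad |A_{l+1}-A_l|=O(l^{-\beta-1}),
$$
and the power series $\sum A_lz^l$ has an inverse $\sum\tilde A_lz^l$ with $|\tilde A_l|=O(l^{\beta-2})$.
\end{assumption}

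The conditions on $A_l$ hold for every causal, invertible vector FARIMA process with common fractional order $(1-D)/2$. The autocovariances of $X$ are of order $n^{-D}$, and its Hurst index is $1-D/2$. Since $G$ is arbitrary, clipped returns of a long-memory stochastic volatility model are covered.

For $s\in\R^k$, let $\th^s$ be the solution of \eqref{eq:sgld} with the shifted data $Y^s_n=G(X_n+s,\eta_n)$. The \emph{response function} is
$$
R_\la(s)=\lim_{n\to\infty}\E\phi(\th^s_n).
$$
For a symmetric $j$-linear form $\Phi$ on $\R^k$, put
$$
I_n(\Phi)=\sum_{0\le l_1<\dots<l_j}\Phi[A_{l_1}\eps_{n-l_1},\dots,A_{l_j}\eps_{n-l_j}],\qquad
v_\Phi=\frac{\kappa^j}{j!}\big|\Phi[A\,\cdot,\dots,A\,\cdot]\big|^2,
$$
where $\kappa=\int_0^\infty u^{-\beta}(1+u)^{-\beta}du$. When $jD<1$, define
$$
\mathcal Z^\Phi_t=\int_{x_1<\dots<x_j}\Big(\int_0^t\prod_{a=1}^j(u-x_a)_+^{-\beta}\,du\Big)\,
\Phi[A\,d\mathsf W_{x_1},\dots,A\,d\mathsf W_{x_j}],
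$$
where $\mathsf W$ is a two-sided Brownian motion in $\R^k$. Up to a constant factor, this is a fractional Brownian motion if $j=1$, and the Hermite process of order $j$ if $k=1$.

\begin{theorem}\label{thm:fixed}
Let Assumption \ref{as:X} hold, fix $\la$, and put $r=\lfloor1/D\rfloor$. Then $R_\la$ is well defined and infinitely differentiable, and for some $\sigma>0$,
\begin{equation}\label{eq:exp}
n^{-1/2}\sum_{i=1}^{\lfloor nt\rfloor}\Big(\phi(\th_i)-R_\la(0)-\sum_{j=1}^rI_i\big(R_\la^{(j)}(0)\big)\Big)\Rightarrow\sigma B_t .
\end{equation}
Let $q=\inf\{j\ge1:R_\la^{(j)}(0)\ne0\}\le\infty$, let $\Phi=R_\la^{(q)}(0)$ if $q<\infty$, and let $S_n=n(\bar\phi_n-R_\la(0))$.
\begin{enumerate}[i)]
\item If $qD<1$, then $n^{qD/2-1}S_{\lfloor nt\rfloor}\Rightarrow\mathcal Z^\Phi_t$.
\item If $qD=1$, then $(n\log n)^{-1/2}S_{\lfloor nt\rfloor}\Rightarrow\sqrt{2v_\Phi}\,B_t$.
\item If $qD>1$, then $n^{-1/2}S_{\lfloor nt\rfloor}\Rightarrow\sigma B_t$.
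\end{enumerate}
All these limits are nondegenerate. In particular, $S_n/\sqrt n$ is tight if and only if $qD>1$.
\end{theorem}

\begin{remark}\label{rem:ex}
In Example \ref{ex:iid} we may take $\Delta=1/2$ and $K=1$. The first coordinate $u_n$ is a Markov chain independent of $\tau$. Taking expectations in the recursion for the second coordinate gives
$$
R_\la(s)=c_\la\E\ell(X_0+s),\qquad c_\la=\lim_n\E[\psi(u_{n+1})\zeta_n].
$$
The sign $\zeta_n$ is independent of $u_n$ and moves the mean of $u_{n+1}$ by $\pm\la\psi(-u_n)$. Since a Gaussian smoothing of $\psi$ is strictly increasing, $c_\la>0$. So $\ell=\mathrm{sign}$ gives $q=1$. The derivatives of the density of $X_0$ are linearly independent in $L^1$, so every $q$ is obtained from some $\ell$.
\end{remark}

To estimate $\pi(\phi)$ itself, the stepsize must tend to zero as the length of the run grows. Here we require smoothness. Let $\cS$ be the space of smooth functions on $\R^d$ whose derivatives of every order $j\ge0$ grow at most polynomially.

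\begin{assumption}\label{as:smooth}
We have $\phi\in\cS$. The function $H$ is smooth in $\th$, and each $\th$-derivative of order at least one is bounded on $\R^d\times\{|y|\le M\}$. For every $s$, $\E H(\cdot,Y_0^s)=\nabla U_s$, with $U_s(0)=0$. The absolute regularity coefficients $\mathfrak b(n)$ of $\eta$ are summable.
\end{assumption}

Here $\mathfrak b(n)$ is the total variation distance between the joint law of $(\eta_i)_{i\le0}$, $(\eta_i)_{i\ge n}$ and the product of their laws. The conditions on $H$ hold, for instance, for the regularized logistic regression of \cite{lr} with bounded features.

Let $\pi_s\propto e^{-U_s}$ and $\pi=\pi_0$. Let $P_t$ be the semigroup of the diffusion $dL_t=-\nabla U_0(L_t)dt+\sqrt2\,d\mathsf B_t$, with $\mathsf B$ a Brownian motion in $\R^d$. Set
$$
g=\int_0^\infty(P_t\phi-\pi(\phi))\,dt,\qquad
\gamma=\nabla_s\pi_s(\phi)\big|_{s=0}=-\cov_\pi\big(\phi,\nabla_sU_s|_{s=0}\big).
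$$

\begin{theorem}\label{thm:small}
Let Assumptions \ref{as:X} and \ref{as:smooth} hold. There is a constant $C$ such that $|R_\la(0)-\pi(\phi)|\le C\la^D$ for all $\la\le\la_0$ and, whenever $n\la\ge1$,
\begin{equation}\label{eq:mse}
\|\bar\phi_n-\pi(\phi)\|_2\le C\big((n\la)^{-1/2}+n^{-D/2}+\la^D\big).
\end{equation}
The same $C$ works for every shifted stream $Y^s$ and its target $\pi_s$. If $\la=\la_n\to0$ and $n\la\to\infty$, then
\begin{equation}\label{eq:three}
\bar\phi_n-\pi(\phi)=(n\la)^{-1/2}N_n+n^{-D/2}N_n'+\big(R_\la(0)-\pi(\phi)\big),
\end{equation}
where $(N_n,N'_n)$ converges in law to a pair of independent centered Gaussian variables with variances
$$
2\pi(|\nabla g|^2)\qquad\text{and}\qquad\frac{2\kappa|A^\top\gamma|^2}{(1-D)(2-D)} .
$$
\end{theorem}

There are thus two regimes with a centered Gaussian limit. If $n^{-1}\ll\la\ll\min\{n^{D-1},n^{-1/(1+2D)}\}$, the first term dominates, and its variance is that of the exact Langevin diffusion. If $n^{D-1}\ll\la\ll n^{-1/2}$ and $\gamma\neq0$, the second term dominates, and neither the rate nor the limit depends on $\la$. This second window is nonempty exactly when $D<1/2$. For every $D$, the choice $\la=n^{-1/(1+2D)}$ gives
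\begin{equation}\label{eq:rate}
\|\bar\phi_n-\pi(\phi)\|_2=O\big(n^{-\min\{D/2,\ D/(1+2D)\}}\big).
\end{equation}
Neither exponent can be improved.

\begin{theorem}\label{thm:lower}
\begin{enumerate}[i)]
\item Let Assumption \ref{as:X} hold and let $\eps_0$ have finite Fisher information. Let $\vartheta:\R^k\to\R$ be smooth, with first nonzero derivative at $0$ of order $q\ge1$. There is $c>0$ such that, for large $n$, every randomized estimator $T_n$ based on $(X_t+s,\eta_t)_{0\le t\le n}$ satisfies
$$
\sup_{|s|\le n^{-D/2}}\|T_n-\vartheta(s)\|_2\ge c\,n^{-qD/2}.
$$
\item For every $D\in(0,1)$ there is a model satisfying all our assumptions, with $\gamma\ne0$, in which some estimator of $\pi_s(\phi)$ has $L^2$ error $O(n^{-D/2})$ uniformly in $s$, while for large $n$
$$
\inf_{0<\la\le\la_0}\|\bar\phi_n-\pi(\phi)\|_2\ge c\,n^{-D/(1+2D)}.
$$
\end{enumerate}
\end{theorem}

\begin{remark}
Part i) with $\vartheta=R_\la$ shows that the slow rates in Theorem \ref{thm:fixed} i) come from a lack of information in the data. With $\vartheta(s)=\pi_s(\phi)$ and $\gamma\ne0$, it shows that \eqref{eq:rate} is the minimax rate when $D\le1/2$, that is, when the Hurst index is at least $3/4$. By part ii), this fails in general when $D>1/2$. Part ii) is a worst-case statement: we do not identify the constant in the bias, and in special models the bias is of smaller order than $\la^D$.
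\end{remark}

\section{Proofs}\label{sec:proof}

Write $\jb\th=(1+|\th|^2)^{1/2}$ and $Q(y)f(\th)=\E f(\th-\la H(\th,y)+\sqrt{2\la}\,\xi_1)$. For a sequence with $|y_i|\le M$, let $Q_{i,j}=Q(y_i)\cdots Q(y_{j-1})$ be the transition kernel from time $i$ to time $j$. Unless another sequence is specified, $y=Y$. Constants $C,c>0$ may change from line to line. They never depend on $y$ or on $G$, so all bounds are uniform in the shift $s$. They may depend on $\la$ in Subsections \ref{ss:forget}, \ref{ss:cond} and \ref{ss:fixed}, but nowhere else.

The plan is as follows. Given the data, the chain forgets its past at a geometric rate. This yields Theorem \ref{thm:cond} and represents the conditional mean as a series of functions of finite windows of $X$. Lemma \ref{lem:window} expands each of these functions, with an error that is explicit in the window length. Summing the expansions proves Theorem \ref{thm:fixed}. For small $\la$ the windows have length of order $1/\la$, but each data point has influence $O(\la)$, and the two effects balance. The bias is controlled by a three-point correlation inequality.

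\subsection{Drift and forgetting}\label{ss:forget}

\begin{lemma}\label{lem:forget}
For $w\ge0$ we have $Q_{i,j}\jb\cdot^w\le C_w\jb\cdot^w$, with $C_w$ independent of $\la$. There is $\rho=\rho(\la)<1$ such that, whenever $|f|\le\jb\cdot^w$,
\begin{equation}\label{eq:forget}
|Q_{i,j}f(a)-Q_{i,j}f(a')|\le C'_w\,\rho^{j-i}(\jb a+\jb{a'})^{w+1}.
\end{equation}
\end{lemma}

\begin{proof}
Put $a=\th-\la H(\th,y)$. Since $\la K^2\le\Delta\le K$, we have $|a|^2\le(1-\la\Delta/2)|\th|^2+C\la$. For even $w\ge2$, convexity gives the same inequality for $w$th powers. Also $\E|a+\sqrt{2\la}\xi_1|^w\le|a|^w+C\la(1+|a|^{w-2})$. By Young's inequality,
\begin{equation}\label{eq:drift}
Q(y)|\cdot|^w\le(1-\la\Delta/4)|\cdot|^w+C_w\la,
\end{equation}
with $C_w$ independent of $\la$. Iteration and Jensen's inequality prove the first claim.

For the second we recall the argument of Hairer and Mattingly \cite{hm}. Let $V=|\cdot|^2$, and suppose that a kernel $P$ satisfies, for some $\varkappa<1$ and $\alpha_0>0$,
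\begin{equation}\label{eq:harris}
PV\le\varkappa V+C_0,\qquad \dtv(\delta_aP,\delta_{a'}P)\le1-\alpha_0\ \text{ if }\ V(a)+V(a')\le\frac{4C_0}{1-\varkappa}.
\end{equation}
Put $\upsilon=\alpha_0/(2C_0)$ and $\|\nu\|=\int(1+\upsilon V)\,d|\nu|$. For $a\ne a'$,
$$
\|\delta_aP-\delta_{a'}P\|\le2\dtv(\delta_aP,\delta_{a'}P)+\upsilon\varkappa(V(a)+V(a'))+\alpha_0\le\rho^2\|\delta_a-\delta_{a'}\|,
$$
with $\rho<1$ depending only on $\varkappa,C_0,\alpha_0$. The last step is checked separately on the two sides of the threshold in \eqref{eq:harris}. By integration, $P$ contracts $\|\cdot\|$ on all differences of probability measures.

Each $Q(y)$ is a Gaussian kernel with fixed covariance and with mean locally bounded uniformly in $y$. So these kernels satisfy \eqref{eq:harris} with common constants, and $\dtv(\delta_aQ_{i,j},\delta_{a'}Q_{i,j})\le C\rho^{2(j-i)}(\jb a+\jb{a'})^2$. The Cauchy--Schwarz inequality and the first claim give \eqref{eq:forget}.
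\end{proof}

It follows that $\nu_n=\lim_{i\to-\infty}\delta_0Q_{i,n}$ exists, has bounded moments, and satisfies $\nu_nQ(y_n)=\nu_{n+1}$ and
\begin{equation}\label{eq:nu}
|Q_{i,n}f(a)-\nu_n(f)|\le C_w\rho^{n-i}\jb a^{w+1}\qquad\text{if }|f|\le\jb\cdot^w .
\end{equation}
For $x\in(\R^k)^\Z$, let $F^{(m)}(x)=\E\,Q_{-m,0}\phi(0)$, computed with $y_i=G(x_i,\eta_i)$. This is a function of $x_{-m},\dots,x_{-1}$. It converges to a bounded function $F$, with $\sup|F^{(m)}-F|\le C\rho^m$. We put
$$
F_n=F((X_{n+i})_{i\in\Z})=\E[\nu_n(\phi)\mid X].
$$
By \eqref{eq:nu}, $|\E[\phi(\th_n)\mid X]-F_n|\le C\rho^n$. Hence $R_\la(s)$ exists and equals $\E F((X_i+s)_{i\in\Z})$.

\subsection{Proof of Theorem \ref{thm:cond}}\label{ss:cond}

We use Corollary 1 of Herrndorf \cite{herrndorf}. It states that a centered sequence satisfies the invariance principle if it is bounded in $L^{2/\epsilon}$, has $\sum\alpha(n)^{1-\epsilon}<\infty$, and the variance of its $n$th partial sum divided by $n$ has a positive limit. Fix $X=x$ and write $\P^x$ for the conditional law. The moment condition follows from Lemma \ref{lem:forget}.

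\emph{Mixing.} Let $E\in\sigma(\th_i,\,i\le j)$ and $E'\in\sigma(\th_i,\,i\ge j+n)$. Given $\eta$, the process $\th$ is Markov. Put $f(a)=\P^x(E'\mid\th_{j+n}=a,\eta)$, $t=j+\lfloor n/2\rfloor$ and $\zeta=Q_{t,j+n}f(0)$. Lemma \ref{lem:forget} gives
$$
|\P^x(E\cap E'\mid\eta)-\P^x(E\mid\eta)\,\zeta|\le C\rho^{n/2},
$$
and this also holds with $E=\Omega$. The variable $\P^x(E\mid\eta)$ depends on $(\eta_i)_{i<j}$, the variable $\zeta$ depends on $(\eta_i)_{i\ge t}$, and both lie in $[0,1]$. Therefore, under $\P^x$,
$$
\alpha^\th(n)\le\bar\alpha(n):=\alpha^\eta(\lfloor n/2\rfloor)+C\rho^{n/2},\qquad\sum_n\bar\alpha(n)^{1-\epsilon}<\infty .
$$

\emph{Convergence of the variance.} Davydov's inequality bounds $|\cov^x(\phi(\th_i),\phi(\th_{i+l}))|$ by $C\bar\alpha(l)^{1-\epsilon}$. By \eqref{eq:nu}, this covariance equals $c_l((x_{i+t})_t)+O(\rho^i)$, where $c_l(x)=\E^x\nu_0(\phi\,Q_{0,l}\phi)-F_0F_l$. Birkhoff's theorem and dominated convergence show that, for almost every $x$,
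$$
n^{-1}\var^x\sum_{i=1}^n\phi(\th_i)\to\sigma_0^2:=\E c_0(X)+2\sum_{l\ge1}\E c_l(X).
$$

\emph{Positivity.} Given the data and all $\th_i$ with $i$ odd, the $\th_i$ with $i$ even are independent. So the variance of the sum is at least
$$
\sum_{2\le i\le n,\ i\text{ even}}\E^x\,\var^x\big(\phi(\th_i)\mid\eta,\th_{i-1},\th_{i+1}\big).
$$
Choose a ball $\mathcal B$ on which $\phi$ is not a.e.\ constant, so large that $\P^x(\th_{i-1},\th_{i+1}\in\mathcal B)\ge1/2$ for all $i$ and $x$. The transition densities are bounded above everywhere and bounded below on $\mathcal B\times\mathcal B$. On this event, therefore, the conditional density of $\th_i$ is at least $c$ on $\mathcal B$. Each summand is thus at least $\frac c2\inf_{z\in\R}\int_{\mathcal B}(\phi-z)^2>0$, and $\sigma_0>0$. \qed

\subsection{Functions of a finite window}

From now on Assumption \ref{as:X} holds and $r=\lfloor1/D\rfloor$. Let $\cE_n=\sigma(\eps_i,\,i\le n)$ and $\cP_n=\E[\,\cdot\mid\cE_{-n}]-\E[\,\cdot\mid\cE_{-n-1}]$. For a centered $\cE_0$-measurable $W_0\in L^2$, put
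$$
\tn{W_0}=\sum_{n\ge0}\|\cP_nW_0\|_2,
$$
and let $W_i$ denote the time shifts of $W_0$. Hannan's theorem \cite{hannan,dmv} states that, if $\tn{W_0}<\infty$, then for some $\sigma_1\ge0$,
\begin{equation}\label{eq:hannan}
\Big\|\sum_{i=1}^nW_i\Big\|_2\le\sqrt n\,\tn{W_0},\qquad n^{-1/2}\sum_{i=1}^{\lfloor nt\rfloor}W_i\Rightarrow\sigma_1B_t .
\end{equation}

Let $f:\R^{km}\to\R$ be bounded and measurable. With $A_l=0$ for $l<0$, write
$$
Z=(X_0,\dots,X_{-m+1})=\sum_{l\ge0}u_l,\qquad u_l=(A_l\eps_{-l},A_{l-1}\eps_{-l},\dots,A_{l-m+1}\eps_{-l}).
$$
The $u_l$ are independent and centered. For $m\le n\le\infty$, put $\Psi_n(x)=\E f(x+\sum_{l<n}u_l)$. For a word $\ba=(a_1,\dots,a_j)$ of length $|\ba|=j$ in the letters $1,\dots,km$, let $\partial_\ba$ be the corresponding partial derivative, and let $c_\ba=\sup|\partial_\ba\Psi_m|$. We claim that
\begin{equation}\label{eq:smooth}
c_\ba\le C_{|\ba|}\sup|f|,
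\end{equation}
with a constant independent of $m$.

Indeed, $\sum_{l<m}u_l=\mathbf T(\eps_0,\dots,\eps_{-m+1})$ for a block triangular Toeplitz matrix $\mathbf T$. The blocks of $\mathbf T^{-1}$ are the $\tilde A_l$, so its columns are bounded in $\ell^1$ uniformly in $m$. If $\mathbf p$ is the product density of these innovations, then $\Psi_m(x)=\int f(\mathbf Te)\,\mathbf p(e-\mathbf T^{-1}x)\,de$. Every partial derivative of $\mathbf p$ of order $j$ has $L^1$ norm at most $C_j$, and \eqref{eq:smooth} follows.

For $n\ge m$, $\Psi_n$ is an average of translates of $\Psi_m$, so $|\partial_\ba\Psi_n|\le c_\ba$. Define
$$
[f]_J=\sum_{1\le|\ba|\le J}c_\ba,\qquad R_f(s)=\Psi_\infty(s,\dots,s).
$$
Then $|R_f^{(j)}|\le[f]_j$ for $j\ge1$.

\begin{lemma}\label{lem:window}
With $C$ independent of $m$ and $f$,
$$
\tn{f(Z)-\E f(Z)-\textstyle\sum_{j=1}^rI_0(R_f^{(j)}(0))}\le\sqrt{2m\,\var f(Z)}+Cm^{1-\beta}[f]_{r+2}.
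$$
\end{lemma}

\begin{proof}
By orthogonality and the Cauchy--Schwarz inequality, $\sum_{n<2m}\|\cP_nf(Z)\|_2\le\sqrt{2m\var f(Z)}$. The projection $\cP_nI_0(\Phi)$ consists of the terms with $l_1=n$, so its norm is at most $C|\Phi|(1+n)^{-\beta}$. This settles the indices $n<2m$.

Now let $n\ge2m$. Each coordinate $u_n^b$ of $u_n$ has $L^4$ norm at most $Cn^{-\beta}$. Put $Z_n=\sum_{l\ge n}u_l$. For $0\le|\ba|\le r+1$, define
$$
\cM_n^\ba=\partial_\ba\Psi_n(Z_n)-\sum_{h=0}^{r-|\ba|}\ \sum_{n\le l_1<\dots<l_h}\nabla^h\partial_\ba\Psi_\infty(0)[u_{l_1},\dots,u_{l_h}].
$$
The term with $h=0$ is $\partial_\ba\Psi_\infty(0)$, and the sum is empty if $|\ba|=r+1$. This is a reverse martingale for $(\cE_{-n})$. If $|\ba|\le r$ it is centered, so it tends to $0$ in $L^2$ by the zero-one law. In that case,
\begin{equation}\label{eq:rec}
\cM_n^\ba-\cM_{n+1}^\ba=\sum_b\cM_{n+1}^{\ba b}\,u_n^b+e_n^\ba,
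\end{equation}
where
$$
e_n^\ba=\partial_\ba\Psi_n(Z_{n+1}+u_n)-\partial_\ba\Psi_{n+1}(Z_{n+1})-\sum_b\partial_{\ba b}\Psi_{n+1}(Z_{n+1})\,u_n^b .
$$
Since $\Psi_{n+1}(x)=\E\Psi_n(x+u_n)$ and $\E u_n=0$, Taylor's formula gives
$$
|e_n^\ba|\le\sum_{b,b'}c_{\ba bb'}\big(|u_n^bu_n^{b'}|+\E|u_n^bu_n^{b'}|+|u_n^b|\,\E|u_n^{b'}|\big).
$$
Let $c^*_\ba$ be the sum of $c_{\ba'}$ over the nonempty words $\ba'$ of length at most $r+2$ that begin with $\ba$. Then $\|e_n^\ba\|_2\le Cc_\ba^*n^{-2\beta}$ and $\sum_bc^*_{\ba b}\le c^*_\ba$. We prove by downward induction on $|\ba|$ that
\begin{equation}\label{eq:ind}
\|\cM_n^\ba\|_2\le Cc^*_\ba\big(n^{-(r+1-|\ba|)D/2}+n^{1/2-2\beta}\big).
\end{equation}
For $|\ba|=r+1$ this is immediate. Suppose that it holds for all words $\ba b$. The variables $\cM^{\ba b}_{n+1}$ are independent of $u_n$, and $\beta>1/2$, so \eqref{eq:rec} yields
\begin{equation}\label{eq:inc}
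\|\cM_n^\ba-\cM_{n+1}^\ba\|_2\le Cc_\ba^*\big(n^{-\beta-(r-|\ba|)D/2}+n^{-2\beta}\big).
\end{equation}
These increments are orthogonal and $2\beta=1+D$. Summing their squares proves \eqref{eq:ind}.

For the empty word, the increment in \eqref{eq:inc} is the projection $\cP_n$ of
$$
f(Z)-\sum_{h=1}^r\ \sum_{0\le l_1<\dots<l_h}\nabla^h\Psi_\infty(0)[u_{l_1},\dots,u_{l_h}].
$$
Because $(r+1)D>1$, we have $\beta+rD/2>1$. So the norms of these projections sum to at most $C[f]_{r+2}$.

Finally, replace $u_l$ by $\bar u_l=(A_l\eps_{-l},\dots,A_l\eps_{-l})$. This turns the $h$th sum into $I_0(R_f^{(h)}(0))$. For $l\ge2m$, each coordinate of $u_l-\bar u_l$ has $L^2$ norm at most $Cml^{-\beta-1}$. Treat each entry of $\nabla^h\Psi_\infty(0)$ separately and replace one factor at a time. Terms with different $(l_1,\dots,l_h)$ are orthogonal, so the projection $\cP_n$ changes in norm by at most
$$
C[f]_r\big(mn^{-\beta-1}+n^{-\beta}\cdot mn^{-\beta-1/2}\big)\le C[f]_r\,mn^{-\beta-1}.
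$$
The sum of these bounds over $n\ge2m$ is at most $C[f]_r\,m^{1-\beta}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fixed}}\label{ss:fixed}

The next lemma is known for $k=1$, see \cite{surgailis} and \cite{bt16}. Appendix \ref{app} gives a proof for all $k$.

\begin{lemma}\label{lem:forms}
Let $\Phi$ be a symmetric $j$-linear form and $\Sigma_n=\sum_{i=1}^nI_i(\Phi)$.
\begin{enumerate}[i)]
\item If $jD<1$, then $\|\Sigma_n\|_2\le C|\Phi|n^{1-jD/2}$ and $n^{jD/2-1}\Sigma_{\lfloor nt\rfloor}\Rightarrow\mathcal Z_t^\Phi$. Moreover, $\var\,\mathcal Z^\Phi_1=2v_\Phi/((1-jD)(2-jD))$.
\item If $jD=1$, then $\|\Sigma_n\|_2\le C|\Phi|\sqrt{n\log(n+1)}$ and $(n\log n)^{-1/2}\Sigma_{\lfloor nt\rfloor}\Rightarrow\sqrt{2v_\Phi}\,B_t$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Write $F=\phi(0)+\sum_{m\ge1}f_m$, where $f_m=F^{(m)}-F^{(m-1)}$ is viewed as a function of a window of length $m+1$. We have $\sup|f_m|\le C\rho^m$, so \eqref{eq:smooth} gives $[f_m]_J\le C_Jm^J\rho^m$. Hence $R_\la=\phi(0)+\sum_mR_{f_m}$ is smooth and can be differentiated term by term. Summing Lemma \ref{lem:window} over $m$ shows that
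\begin{equation}\label{eq:W}
W_i=F_i-R_\la(0)-\sum_{j=1}^rI_i\big(R^{(j)}_\la(0)\big)
\end{equation}
satisfies $\tn{W_0}<\infty$.

The summand in \eqref{eq:exp} is $(\phi(\th_i)-F_i)+W_i$. The sums of the $W_i$ are functions of $\eps$ and obey \eqref{eq:hannan}. Conditionally on $\eps$, the normalized sums of $\phi(\th_i)-F_i$ converge to $\sigma_0B$, by Theorem \ref{thm:cond} and the bound $|\E[\phi(\th_i)\mid X]-F_i|\le C\rho^i$. The two processes therefore converge jointly to independent Brownian motions. This proves \eqref{eq:exp} with $\sigma^2=\sigma_0^2+\sigma_1^2>0$.

If $qD>1$, then $q>r$ and all the forms in \eqref{eq:exp} vanish. If $qD\le1$, Lemma \ref{lem:forms} shows that the form of order $q$ dominates the forms of higher order, as well as the remainder of order $\sqrt n$. Its limit is nondegenerate, since $A$ is invertible and hence $v_\Phi>0$.
\end{proof}

\subsection{Estimates uniform in the stepsize}

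Assumption \ref{as:smooth} holds in this subsection and the next two. Call a family in $\cS$ \emph{bounded} if, for each $j\ge0$, there are $C_j,w_j$ such that $|\nabla^jf|\le C_j\jb\cdot^{w_j}$ for all its members. Put $\Pi f=f-f(0)$ and $N=\lceil1/\la\rceil$.

\begin{lemma}\label{lem:unif}
There is $c>0$ such that \eqref{eq:forget} and \eqref{eq:nu} hold with $\rho=e^{-c\la}$ and with constants independent of $\la$. If $f$ ranges over a bounded family, then, as $\la$, $i\le j$ and the data vary, so do
\begin{enumerate}[a)]
\item $Q_{i,j}f$ and $e^{c\la(j-i)}\,\Pi Q_{i,j}f$;
\item $\la^{-2}\big(Q(y)f-f-\la(\mathrm{tr}\nabla^2f-H(\cdot,y)\cdot\nabla f)\big)$ and $\la^{-1}(Q(y)-Q(y'))f$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first family in b), expand $f(\th+z)$ to third order in $z=-\la H(\th,y)+\sqrt{2\la}\xi_1$, with integral remainder, and take expectations. All terms other than those displayed are $\la^2$ times members of a bounded family. The claim for the second family follows by subtraction.

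Next we use the standard device of shifting the path and changing the measure. Fix the data, start the chain at $a$, and put $\tilde\th_t=\th_t+(1-t/N)z$ for $0\le t\le N$. This process starts at $a+z$ and ends at $\th_N$. It solves \eqref{eq:sgld} with $\xi_{t+1}$ replaced by $\xi_{t+1}+v_t(z)$, where
$$
v_t(z)=\big(\la H(\tilde\th_t,y_t)-\la H(\th_t,y_t)-z/N\big)/\sqrt{2\la}.
$$
We have $|v_t(z)|\le C\sqrt\la|z|$ and $|\nabla_z^jv_t|\le C_j\sqrt\la$ for $j\ge1$. The discrete Girsanov formula gives
$$
Q_{0,N}f(a+z)=\E[f(\th_N)\mathcal D(z)],\qquad
\mathcal D(z)=\exp\Big(-\sum_{t<N}v_t(z)\cdot\xi_{t+1}-\frac12\sum_{t<N}|v_t(z)|^2\Big).
$$
Since $\la N\le1+\la_0$, we have $\E\mathcal D(z)^{-1}\le e^{C|z|^2}$. By Jensen's inequality,
$$
1-\dtv(\delta_aQ_{0,N},\delta_{a+z}Q_{0,N})\ge\E\min\{1,\mathcal D(z)\}\ge(1+e^{C|z|^2})^{-1}.
$$
Together with \eqref{eq:drift}, this shows that all $N$-step kernels satisfy \eqref{eq:harris} with constants independent of $\la$. The proof of Lemma \ref{lem:forget} now gives the first assertion.

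The $z$-derivatives of $\mathcal D$ have bounded moments of all orders, locally uniformly in $z$, by Burkholder's inequality. Differentiating at $z=0$ yields
\begin{equation}\label{eq:bismut}
|\nabla^hQ_{0,N}f|\le C_h\,(Q_{0,N}f^2)^{1/2}.
\end{equation}
For $j-i>N$, claim a) follows from \eqref{eq:forget} and from \eqref{eq:bismut}, applied to $Q_{i,i+N}$ and the function $\Pi Q_{i+N,j}f$. For $j-i\le N$, the discrete Gronwall lemma bounds every derivative of the map $\th_i\mapsto\th_j$ by a constant, and a) follows from the chain rule and the moment bounds.
\end{proof}

\begin{lemma}\label{lem:avg}
If $\la\to0$ and $\la l\to t$, then $Q_{0,l}\phi(a)\to P_t\phi(a)$ in $L^2$ for every $a\in\R^d$.
\end{lemma}

\begin{proof}
Start the chain and the diffusion $L$ at $a$, and take $\sqrt\la\,\xi_{i+1}=\mathsf B_{(i+1)\la}-\mathsf B_{i\la}$. By Gronwall's lemma,
$$
|\th_l-L_{l\la}|\le C_t\max_{j\le l}\Big|\la\sum_{i<j}H(L_{i\la},Y_i)-\int_0^{j\la}\nabla U_0(L_u)\,du\Big|.
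$$
The sequence $Y$ is ergodic, since $X$ is ergodic and $\eta$ is mixing. By Birkhoff's theorem, almost surely the right-hand side tends to $0$ whenever $L$ is replaced by a step function with rational values. Since $H$ is Lipschitz in $\th$, this extends to all continuous paths. The moment bounds give $\phi(\th_l)\to\phi(L_t)$ in $L^2$. Now condition on $Y$.
\end{proof}

\begin{lemma}\label{lem:W}
Each derivative of $R_\la$ is bounded uniformly in $\la$ and $s$. For $W$ defined by \eqref{eq:W}, the quantity $\sqrt\la\,\tn{W_0}$ is bounded and tends to $0$ as $\la\to0$.
\end{lemma}

\begin{proof}
This time write $F=\phi(0)+\sum_{m\ge1}f_m$, with
$$
f_m=F^{(mN)}-F^{((m-1)N)}=\E\big[Q_{-mN,-(m-1)N}\,\Pi\,Q_{-(m-1)N,0}\,\phi(0)\big],\qquad y_i=G(x_i,\eta_i).
$$
The window of $f_m$ has length $mN+1$, and $\sup|f_m|\le Ce^{-cm}$. Let $\mathsf E_t$ be the operator that sets the argument $x_t$ to zero. For a set $\mathcal I$ of $j$ times, we claim that
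\begin{equation}\label{eq:mixed}
\sup\Big|\prod_{t\in\mathcal I}(1-\mathsf E_t)f_m\Big|\le C_j\la^je^{-cm}.
\end{equation}
If $0\in\mathcal I$, the left-hand side is zero. Otherwise the operation replaces $j$ of the kernels by differences $Q(y)-Q(y')$, each of which contributes a factor $\la$ by Lemma \ref{lem:unif} b). These differences annihilate constants, and so does $\Pi$. Hence Lemma \ref{lem:unif} a) gives exponential decay for each of the at most $j+1$ uninterrupted products of kernels to the right of $\Pi$. Their total length is at least $(m-1)N-j$, which proves \eqref{eq:mixed}.

Given a word $\ba$, let $\mathcal I$ be the set of times to which its letters refer. If a function does not depend on some $x_t$ with $t\in\mathcal I$, then $\partial_\ba$ annihilates its smoothing $\Psi$. So $c_\ba$ is unchanged when $f_m$ is replaced by the function in \eqref{eq:mixed}, and \eqref{eq:smooth} gives $c_\ba\le C_{|\ba|}\la^{|\mathcal I|}e^{-cm}$. At most $C_J(mN)^j$ words of length at most $J$ have $|\mathcal I|=j$. Therefore
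$$
[f_m]_J\le C_Jm^Je^{-cm},
$$
uniformly in $\la$. This bounds the derivatives of $R_\la$. By Lemma \ref{lem:window},
$$
\sqrt\la\,\tn{W_0}\le C\sum_{m\ge1}\sqrt{m\,\var f_m(X)}+C\la^{\beta-1/2}.
$$
The $m$th term is at most $C\sqrt m\,e^{-cm}$. It tends to $0$ as $\la\to0$, because $F^{(mN)}(X)\to P_m\phi(0)$ in $L^2$ by Lemma \ref{lem:avg} and stationarity. Dominated convergence finishes the proof.
\end{proof}

\subsection{The bias}

\begin{lemma}\label{lem:three}
Let $i,j\ge1$. Let $\cK(\omega,y,y')$ be jointly measurable, with $|\cK|\le1$, and depend on $\omega$ only through $(\eps_t,\eta_t)_{t\le-j}$. Suppose that $\cK$ integrates to zero against the law of $Y_0$ in each of $y$ and $y'$ separately. Then
$$
|\E\,\cK(\cdot,Y_0,Y_i)|\le C(i^{-D}+j^{-D}).
$$
\end{lemma}

\begin{proof}
The joint law of $(\eta_t)_{t\le-j}$, $\eta_0$ and $\eta_i$ is within $\mathfrak b(i)+\mathfrak b(j)\le C(1/i+1/j)$ of the product of their laws, in total variation. Under the product law, integrate out $\eta_0,\eta_i$ and fix $(\eta_t)_{t\le-j}$. It remains to bound $\E\cK(\cdot,X_0,X_i)$ for an $\cE_{-j}$-measurable kernel which is centered in each variable under the law of $X_0$. We suppress $\omega$ in the notation.

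Put $S=\E[X_i\mid\cE_0]=\sum_{l\ge0}A_{i+l}\eps_{-l}$, so that $\E|S|^2\le Ci^{-D}$. Define
$$
\Lambda(x,z)=\int\cK(x,x'+z)\,\P(X_i-S\in dx').
$$
The variable $X_i-S$ is independent of $\cE_0$ and contains the summand $A_0\eps_i$, with $A_0$ invertible. So $\E\cK(X_0,X_i)=\E\Lambda(X_0,S)$, and $\Lambda$ has bounded $z$-derivatives. Centering in $x'$ means that $\int\Lambda(x,z)\P(S\in dz)=0$. Since $\E S=0$, Taylor's formula gives $|\Lambda(x,0)|\le Ci^{-D}$, and then
$$
\E\Lambda(X_0,S)=\sum_{l\ge0}\E\big[\Lambda'(X_0)\cdot A_{i+l}\eps_{-l}\big]+O(i^{-D}),\qquad\Lambda'(x):=\nabla_z\Lambda(x,0).
$$
The function $\Lambda'$ is bounded and centered under the law of $X_0$. It becomes Lipschitz after averaging over $\eps_0$.

For $1\le l<j$, the innovation $\eps_{-l}$ is independent of $\cE_{-j}$, and the Lipschitz property gives $|\E[\Lambda'(X_0)\otimes\eps_{-l}]|\le C|A_l|$. For $l=0$ this expectation is bounded. So the terms with $l<j$ contribute at most $C\sum_l(1+l)^{-\beta}(i+l)^{-\beta}\le Ci^{-D}$.

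The Lipschitz property and centering also give
$$
\|\E[\Lambda'(X_0)\mid\cE_{-j}]\|_2\le C\|\E[X_0\mid\cE_{-j}]\|_2\le Cj^{-D/2}.
$$
By the Cauchy--Schwarz inequality, the terms with $l\ge j$ together contribute at most $Cj^{-D/2}i^{-D/2}$.
\end{proof}

\begin{lemma}\label{lem:bias}
We have $\sup_s|R_\la(s)-\pi_s(\phi)|\le C\la^D$, and $R'_\la(0)\to\gamma$ as $\la\to0$.
\end{lemma}

\begin{proof}
The constants do not depend on $G$, so it suffices to prove the bound for $s=0$. Let $\bar Q=\E Q(Y_0)$. Its powers are averages of kernels $Q_{i,j}$, so Lemma \ref{lem:unif} applies to them. Thus $\bar Q$ has an invariant law $\bar\nu$ with bounded moments. Moreover, with $\bar g=\sum_{l\ge0}(\bar Q^l\phi-\bar\nu(\phi))$, the functions $\la\bar g$ form a bounded family.

We first use the Poisson equation, as in \cite{mst,vzt}. By dissipativity $\pi$ has Gaussian tails, and integration by parts gives $\pi(\mathrm{tr}\nabla^2f-\nabla U_0\cdot\nabla f)=0$ for $f\in\cS$. By Lemma \ref{lem:unif} b),
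$$
\pi(\phi)-\bar\nu(\phi)=\pi(\bar g-\bar Q\bar g)=O(\la).
$$

Next put $\Gamma_t=Q(Y_t)-\bar Q$. Telescoping gives, for $f\in\cS$,
\begin{equation}\label{eq:tele}
\nu_0(f)=\bar\nu(f)+\sum_{j\ge1}\nu_{-j}\Gamma_{-j}\bar Q^{j-1}f .
\end{equation}
This identity holds for each data trajectory, so $f$ may be random. Let $\chi_t=\Gamma_t\bar g$ and $\Theta_i=\Gamma_0\bar Q^{i-1}\chi_i$. Apply \eqref{eq:tele} to $\phi$, then to $\chi_0$, and then to $\Theta_i$. Using stationarity and $\E\bar\nu(\chi_0)=0$, we obtain
\begin{align*}
R_\la(0)-\bar\nu(\phi)&=\E\nu_0(\chi_0)=\sum_{i\ge1}\E\nu_0(\Theta_i)\\
&=\sum_{i\ge1}\E\bar\nu(\Theta_i)+\sum_{i,j\ge1}\E\big[\nu_{-j}\Gamma_{-j}\bar Q^{j-1}\Theta_i\big].
\end{align*}
By Lemma \ref{lem:unif}, the $\chi_t$ form a bounded family, and the random variables in the last line are bounded by $C\la e^{-c\la i}$ and $C\la^2e^{-c\la(i+j)}$ respectively. Each is linear in $\Gamma_0$ and in $\Gamma_i$, and otherwise depends only on $(Y_t)_{t\le-j}$. So Lemma \ref{lem:three} applies; in the first sum we take $j=i$. It gives
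$$
|R_\la(0)-\bar\nu(\phi)|\le C\la\sum_{i\ge1}e^{-c\la i}i^{-D}\le C\la^D .
$$

The derivatives of $R_\la$ are uniformly bounded by Lemma \ref{lem:W}. By the Arzel\`a--Ascoli theorem, $s\mapsto\pi_s(\phi)$ is therefore smooth and $R_\la'(0)\to\gamma$. The covariance formula for $\gamma$ follows by differentiating under the integral sign. This is allowed because $U_s(\th)\ge c|\th|^2-C$, and because the density of $X_0$ has an integrable gradient, so that $|\nabla_sU_s(\th)|\le C\jb\th^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:small}}

Lemma \ref{lem:bias} bounds the bias. We sum each of the four terms in
\begin{equation}\label{eq:four}
\phi(\th_i)-R_\la(0)=\big(\phi(\th_i)-\nu_i(\phi)\big)+\big(\nu_i(\phi)-F_i\big)+W_i+\sum_{j=1}^rI_i\big(R_\la^{(j)}(0)\big)
\end{equation}
over $1\le i\le n$. First we record a consequence of \eqref{eq:nu} and Lemmas \ref{lem:avg} and \ref{lem:bias}. Compare $\nu_l(\phi)$ with $Q_{0,l}\phi(a)$, let $\la l\to t$, and then let $t\to\infty$. This gives, for some $w$,
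\begin{equation}\label{eq:lim}
|P_t\phi(a)-\pi(\phi)|\le Ce^{-ct}\jb a^w,\qquad\|\nu_0(\phi)-\pi(\phi)\|_2\to0\quad\text{as }\la\to0.
\end{equation}

\emph{The fourth term.} By Lemmas \ref{lem:forms} and \ref{lem:W}, its sum has $L^2$ norm at most $Cn^{1-D/2}$, and the forms with $j\ge2$ contribute $o(n^{1-D/2})$. Let $N_n'$ be this sum divided by $n^{1-D/2}$. If $\la\to0$, then $R'_\la(0)\to\gamma$. So $N'_n$ converges in law to $\mathcal Z_1^\gamma$, which is Gaussian with the stated variance.

\emph{The third term.} By \eqref{eq:hannan} and Lemma \ref{lem:W}, its sum has norm at most $C\sqrt{n/\la}$, and the norm is $o(\sqrt{n/\la})$ if $\la\to0$.

\emph{The second term.} The variable $\nu_l(\phi)$ is within $Ce^{-c\la l/2}$ of a bounded function of $X$ and $(\eta_t)_{t\ge\lfloor l/2\rfloor}$. Also, $\nu_0(\phi)$ is a bounded function of $X$ and $(\eta_t)_{t<0}$. Conditioning on $X$, we see that the autocovariance of the second term at lag $l$ is bounded in absolute value by
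$$
\min\big\{C\alpha^\eta(\lfloor l/2\rfloor)+Ce^{-c\la l/2},\ \var\,\nu_0(\phi)\big\}.
$$
The sum of these bounds over $l$ is at most $C/\la$, and it is $o(1/\la)$ by \eqref{eq:lim}. So the second term obeys the same estimates as the third.

\emph{The first term.} Put $g_i=\la\sum_{l\ge0}(Q_{i,i+l}\phi-\nu_{i+l}(\phi))$. This is a stationary sequence of random functions. By Lemma \ref{lem:unif} they lie in a fixed bounded family, and $g_i-Q(Y_i)g_{i+1}=\la(\phi-\nu_i(\phi))$. Hence
$$
\la\sum_{i=1}^n\big(\phi(\th_i)-\nu_i(\phi)\big)=\sum_{i=1}^nd_i+g_1(\th_1)-g_{n+1}(\th_{n+1}),
$$
where $d_i=g_{i+1}(\th_{i+1})-Q(Y_i)g_{i+1}(\th_i)$. Given $(\eps,\eta)$, the $d_i$ are martingale differences. By Taylor's formula,
$$
d_i=\sqrt{2\la}\,\nabla g_{i+1}(\th_i)\cdot\xi_{i+1}+d'_i,
$$
where the $d_i'$ are again martingale differences and $\|d_i'\|_2\le C\la$. So the sum of the first term has norm at most $C\sqrt{n/\la}$ when $n\la\ge1$. This completes the proof of \eqref{eq:mse}.

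Now let $\la\to0$ and $n\la\to\infty$. By Lemma \ref{lem:avg}, \eqref{eq:lim} and dominated convergence, $g_0(a)\to g(a)$ in $L^2$ for each $a$. Since the $g_0$ lie in a bounded family, the Arzel\`a--Ascoli theorem shows that $g\in\cS$ and that $\nabla g_0\to\nabla g$ locally uniformly, in probability. Stationarity of $(g_i)$ and the moment bounds give $\sup_i\|\nabla g_{i+1}(\th_i)-\nabla g(\th_i)\|_2\to0$.

Let $N_n$ be the sum of the first three terms in \eqref{eq:four}, divided by $\sqrt{n/\la}$. Then \eqref{eq:three} holds, and we have shown that
$$
N_n-\sqrt{2/n}\,\sum_{i=1}^n\nabla g(\th_i)\cdot\xi_{i+1}\to0\quad\text{in }L^2 .
$$
The predictable variation of this martingale is $\frac2n\sum_{i=1}^n|\nabla g(\th_i)|^2$. It tends to $2\pi(|\nabla g|^2)$ in $L^2$, by \eqref{eq:mse} applied to $|\nabla g|^2\in\cS$. Lyapunov's condition follows from the moment bounds. Every subsequence has a further subsequence along which these facts hold conditionally on almost every $(\eps,\eta)$. By the martingale central limit theorem, the conditional law of $N_n$ converges in probability to the stated Gaussian law. Since $N'_n$ is a function of $\eps$, the two limits are independent. \qed

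\subsection{Proof of Theorem \ref{thm:lower}}

i) We use Le Cam's two-point method. As $z\uparrow1$, the matrix $(1-z)^{1-\beta}\sum A_lz^l$ tends to a nonzero multiple of $A$. Hence $\sum_l\tilde A_l=0$, and $v_t=(\tilde A_0+\dots+\tilde A_t)s$ satisfies $|v_t|\le C|s|(1+t)^{\beta-1}$. Adding $v_t$ to $\eps_t$ for $0\le t\le n$ adds exactly $s$ to each of $X_0,\dots,X_n$.

Since the Fisher information is finite, the squared Hellinger distance between the laws of $\eps_t$ and $\eps_t+v_t$ is at most $C|v_t|^2$. Squared Hellinger distance is subadditive over products. So the laws of the observations under the shifts $0$ and $s$ satisfy
$$
\dtv^2\le C\sum_{t=0}^n|v_t|^2\le C|s|^2n^D .
$$
Choose a unit vector $e$ with $\vartheta^{(q)}(0)[e,\dots,e]\ne0$. Put $s_n=c_0n^{-D/2}e$, with $c_0\le1$ so small that $\dtv\le1/2$. For large $n$ we have $|\vartheta(s_n)-\vartheta(0)|\ge2c_1n^{-qD/2}$ with some $c_1>0$. The probabilities that $T_n$ misses its target by at least $c_1n^{-qD/2}$, under the two shifts, then add up to at least $1/2$. This proves i).

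\medskip\noindent
ii) Let $X$ be the real Gaussian FARIMA$(0,(1-D)/2,0)$ process. Its correlations $\varrho_l$ are positive and of exact order $(1+l)^{-D}$. Take
$$
Y_n=\mathrm{sign}\,X_n,\qquad H(\th,y)=\th-y,\qquad\phi(\th)=\th+\th^2,\qquad\th_0=0,\qquad\la_0=1/2 .
$$
Then $\pi_s$ is Gaussian with variance $1$ and mean $\mu_s=\E Y_0^s$. So $\pi_s(\phi)=1+\mu_s+\mu_s^2$ and $\gamma\ne0$. Gebelein's inequality gives $|\cov(Y_0^s,Y_l^s)|\le\varrho_l$. Replacing $\mu_s$ by the sample mean therefore yields an estimator with error $O(n^{-D/2})$, uniformly in $s$.

The recursion is linear and $\cov(Y_0,Y_l)=\frac2\pi\arcsin\varrho_l$. Hence
$$
R_\la(0)-\pi(\phi)=\frac\la{2-\la}+\la^2\sum_{i,j\ge0}(1-\la)^{i+j}\cov(Y_i,Y_j)\ge c\la^D .
$$
Given $Y$, the iterates are jointly Gaussian, and for $i\le j$,
$$
\cov(\th_i,\th_j\mid Y)=\frac2{2-\la}(1-\la)^{j-i}\big(1-(1-\la)^{2i}\big).
$$
If $n\la\ge1$, it follows that
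$$
\var\,\bar\phi_n\ge2n^{-2}\sum_{i,j\le n}\cov(\th_i,\th_j\mid Y)^2\ge c/(n\la).
$$
Also $|\E\bar\phi_n-R_\la(0)|\le C/(n\la)\le C(n\la)^{-1/2}$, by \eqref{eq:nu} and Lemma \ref{lem:unif}. So the $L^2$ error is at least $c(n\la)^{-1/2}$, and it is also at least $c\la^D-C(n\la)^{-1/2}$. It is therefore at least
$$
c'\big((n\la)^{-1/2}+\la^D\big)\ge c'n^{-D/(1+2D)} .
$$
If $n\la<1$, then for $i\le n$ we have $\E\th_i=0$ and
$$
\E\th_i^2\le\var(\th_i\mid Y)+C\la^2n^{2-D}\le1-e^{-2}+o(1).
$$
Since $\pi(\phi)=1$, the error is bounded away from zero in this case. \qed

\appendix
\section{Proof of Lemma \ref{lem:forms}}\label{app}

By orthogonality,
$$
\cov(I_0(\Phi),I_h(\Phi))=\sum_{0\le l_1<\dots<l_j}\Phi[A_{l_1}\cdot,\dots,A_{l_j}\cdot]\cdot\Phi[A_{l_1+h}\cdot,\dots,A_{l_j+h}\cdot].
$$
We have $|A_l|\le C(1+l)^{-\beta}$ and $h^\beta A_{\lfloor hu\rfloor}\to Au^{-\beta}$ for $u>0$. Writing the sum as an integral and using dominated convergence, we obtain
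\begin{equation}\label{eq:cov}
|\cov(I_0(\Phi),I_h(\Phi))|\le C|\Phi|^2(1+h)^{-jD},\qquad h^{jD}\cov(I_0(\Phi),I_h(\Phi))\to v_\Phi .
\end{equation}
This gives both $L^2$ bounds.

\medskip\noindent
i) We follow the method of Surgailis \cite{surgailis}. For $x_1<\dots<x_j$, define
$$
\mathsf k_{n,t}(x)=\frac1n\sum_{i=1}^{\lfloor nt\rfloor}\Phi\big[n^\beta A_{i-\lceil nx_1\rceil}\cdot,\dots,n^\beta A_{i-\lceil nx_j\rceil}\cdot\big]
$$
if the integers $\lceil nx_a\rceil$ are distinct, and $\mathsf k_{n,t}(x)=0$ otherwise. Then
$$
n^{jD/2-1}\Sigma_{\lfloor nt\rfloor}=n^{-j/2}\sum_{i_1<\dots<i_j}\mathsf k_{n,t}(i_1/n,\dots,i_j/n)[\eps_{i_1},\dots,\eps_{i_j}],
$$
and the variance of this expression is the squared $L^2$ norm of $\mathsf k_{n,t}$.

The kernels are Riemann sums and converge pointwise to the kernel $\mathsf k_t$ of $\mathcal Z_t^\Phi$. By \eqref{eq:cov}, their squared norms converge to $v_\Phi\int_0^t\!\int_0^t|u-u'|^{-jD}du\,du'$. This is also the squared norm of $\mathsf k_t$, because
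$$
\int(u-x)_+^{-\beta}(u'-x)_+^{-\beta}dx=\kappa|u-u'|^{-D}.
$$
Hence $\mathsf k_{n,t}\to\mathsf k_t$ in $L^2$, and $\mathcal Z_1^\Phi$ has the stated variance.

Approximate $\mathsf k_t$ in $L^2$ by finite linear combinations of indicators of products of disjoint intervals. For such kernels the discrete form is a polynomial in normalized sums of $\eps$, and it converges to the corresponding Wiener integral by the multivariate central limit theorem. The isometry extends this to $\mathsf k_t$, jointly for finitely many $t$. Tightness follows from \cite[Theorem 13.5]{bill}, since $\E|\Sigma_i-\Sigma_{i'}|^2\le C|i-i'|^{2-jD}$ and $2-jD>1$.

\medskip\noindent
ii) By \eqref{eq:cov}, $\var\,\Sigma_n\sim2v_\Phi\,n\log n$. Applying Burkholder's inequality $j$ times shows that the $L^4$ norm of any $j$-linear form in distinct innovations is at most a constant times its $L^2$ norm. Hence $\E|\Sigma_i-\Sigma_{i'}|^4\le C(|i-i'|\log n)^2$ for $i,i'\le n$, which gives tightness.

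Let $L=\lfloor n/\log n\rfloor$, and let $I_i^L$ be the part of $I_i(\Phi)$ with $l_j\le L$. The autocovariance of $I_i(\Phi)-I_i^L$ at lag $h$ is bounded in absolute value by $C(1+h)^{-(j-1)D}(L+h)^{-D}$. The sum of these bounds over $h\le n$ is $O(\log\log n)=o(\log n)$. So we may replace $I_i(\Phi)$ by the $L$-dependent sequence $I_i^L$.

Split $\{1,\dots,n\}$ into blocks of length $b_n=\lfloor n/\sqrt{\log n}\rfloor$, separated by gaps of length $L$. The gaps and any one incomplete block contribute variance $O(n\sqrt{\log n})$, which is negligible. The block sums are i.i.d., with variance asymptotic to $2v_\Phi b_n\log n$ and fourth moment $O((b_n\log n)^2)$. Their number tends to infinity. Lyapunov's theorem gives convergence of the finite-dimensional distributions to those of $\sqrt{2v_\Phi}\,B$. \qed

\end{document}
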